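# Optimal Regret for Almost Every Reward Function in Continuum-Armed and Kernel Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest regret exponent that a bandit policy can guarantee for almost every reward function in a Hölder or Sobolev space on the $d$-dimensional torus. "Almost every" is meant in the translation-invariant sense of prevalence, so no prior is involved. The exponent is always strictly smaller than the minimax exponent. In Hölder spaces it equals $1/2$ for every smoothness and dimension, and one policy attains it without knowing the smoothness. In Sobolev spaces it has three regimes and can exceed $1/2$. For example, in the Matérn-$\nu$ reproducing kernel Hilbert space with $d\ge2$, regret $T^{1/2+o(1)}$ is attainable for almost every function if and only if $\nu\ge1$. The upper bounds rest on a volume inequality for randomly tilted optimization problems. The lower bounds use nested hidden peaks that survive the addition of any function of bounded norm.

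## 1 INTRODUCTION

Continuum-armed bandits model the online tuning of a continuous decision, such as a price or a hyperparameter. In round $t$ a learner chooses a point $x_t$ and observes a noisy value of an unknown function $f$ at $x_t$. Its regret is the total reward lost relative to the maximum of $f$. If $f$ has Hölder smoothness $\nu$, or lies in the reproducing kernel Hilbert space (RKHS) of a Matérn-$\nu$ kernel, the minimax regret in dimension $d$ is $\widetilde\Theta(T^{(\nu+d)/(2\nu+d)})$. This is nearly linear in high dimension. Moreover, no policy attains it for all $\nu$ at once.

The instances behind these bounds hide a narrow peak on a flat background, and they are often regarded as atypical. Regret $\widetilde O(\sqrt T)$ is known under conditions on the shape of $f$ near its maximum, and for draws from certain Gaussian priors. Neither kind of result says how much of a given function space is easy. This leads to our question:

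*What regret can a single policy guarantee for almost every function in a smoothness space?*

We answer it for all Hölder spaces and for all Sobolev spaces with $1<p<\infty$ that consist of continuous functions. We make three contributions.

- **Hardness That Survives Perturbation:** In rough Sobolev spaces, no policy has regret $T^{1/2+o(1)}$ on almost every function. For the Matérn-$1/2$ RKHS, the best exponent is $(d+1)/(d+2)$.
- **A Condition That Holds Almost Everywhere:** For almost every function, we bound the number of grid points that compete with the maximizer at each resolution. In Hölder spaces this number is polylogarithmic.
- **A Matching Policy:** A beam search attains the optimal exponent in every space considered. Its only input is the target exponent, so the same policy serves all Hölder spaces.

**Organization and Notation.** Section 2 reviews earlier work and Section 3 defines the problem. Section 4 gives the exponent, the lower bound and the structural condition. Section 5 analyzes the policy, and Section 6 concludes. Deferred proofs are in the appendices.

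We write $|x|$ for the maximum norm, $B(x,r)$ for the closed cube of radius $r$ about $x$, and $\operatorname{vol}$ for Lebesgue measure. Constants $C,c>0$ may change between occurrences, and a tilde hides logarithmic factors.

## 2 RELATED LITERATURE

**Continuum-Armed and Kernel Bandits.** Minimax rates are known for Hölder classes (Kleinberg, 2004; Liu et al., 2021), Matérn RKHS balls (Scarlett et al., 2017; Vakili et al., 2021) and Besov balls (Singh, 2021). Kleinberg et al. (2008) and Bubeck et al. (2011) obtain the exponent $(1+z)/(2+z)$ for instances of zooming or near-optimality dimension $z$. Valko et al. (2013) and Bull (2015) give sufficient conditions for the case $z=0$.

Adaptation to unknown smoothness is impossible in the worst case (Locatelli and Carpentier, 2018; Hadiji, 2019), although the former paper shows that knowing the target rate helps. Our policy combines that observation with the rank-based tree search of Bartlett et al. (2019). The main new results here concern the function spaces.

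**Random and Perturbed Objectives.** Bayesian regret $\widetilde O(\sqrt T)$ is known for sufficiently smooth Gaussian processes (Scarlett, 2018; Iwazaki, 2025) and for Brownian motion (Wang et al., 2022). Each result concerns a specified prior. We require a guarantee for every translate of a measure, as in smoothed analysis (Spielman and Teng, 2004), and the translate is unknown to the learner.

Generic linear tilts are a classical way to obtain quadratic growth at an optimum (Spingarn and Rockafellar, 1979). Together with zooming bounds, quadratic growth gives $z=d(1/\nu-1/2)_+$. Our exponent is strictly smaller for every $\nu<2$.

**Prevalence in Analysis and Statistics.** Prevalence is due to Christensen (1972) and Hunt et al. (1992). Fraysse and Jaffard (2006) describe the pointwise smoothness of almost every Sobolev function. Fraysse (2013) shows that classical estimators converge no faster than their minimax rates on almost every function. To our knowledge, the corresponding bandit exponents had not been determined.

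## 3 PRELIMINARIES

**Problem Description.** The action space is the torus $\mathbb X=\mathbb R^d/\mathbb Z^d$. We identify functions on $\mathbb X$ with periodic functions on $\mathbb R^d$. Playing $x_t$ reveals $f(x_t)$ plus independent standard Gaussian noise. The upper bounds use only sub-Gaussian tails.

**Definition 1 (Smoothness Spaces).** For $1<p<\infty$, let $\mathcal F^{s,p}$ be the Sobolev (Bessel potential) space $H^{s,p}(\mathbb X)$. Let $\mathcal F^{s,\infty}$ be the Hölder space of functions whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$. We always assume
$$\nu:=s-d/p>0 .$$

Thus $\mathcal F^{1,\infty}$ is the Lipschitz space, and $\mathcal F^{\nu+d/2,2}$ is the RKHS of the periodic Matérn-$\nu$ kernel. We use the standard Besov embeddings (Triebel, 1983)
$$\mathcal B^s_{\infty,1}\subset\mathcal F^{s,p}\subset\mathcal B^s_{p,\infty}\subset\mathcal B^{s'}_{p',\infty}\qquad(p'\ge p,\ \ s'-d/p'\le\nu).\tag{1}$$

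**Policy and Regret.** A policy $\pi$ chooses each action from the past observations and internal randomness. It does not know the horizon. With $f^*=\max f$ and $\Delta_f=f^*-f$, its regret is
$$R_T(\pi,f)=\mathbb E\sum_{t=1}^T\Delta_f(x_t).$$
This is continuous in $f$ for the uniform norm. Hence the set of $f$ on which $R_T(\pi,f)$ is at most of a given order is Borel.

**Definition 2 (Prevalent Exponent).** A Borel subset $E$ of a Banach space $\mathcal F$ is *prevalent* if there is a random element $Z\in\mathcal F$ with compactly supported law such that
$$\mathbb P(g+Z\in E)=1\quad\text{for every }g\in\mathcal F .$$
We then say that almost every $f$ lies in $E$. The *prevalent exponent* $\theta^*(\mathcal F)$ is the infimum of those $\theta$ for which some policy has $R_T(\pi,f)=O(T^\theta)$ for almost every $f$. The implied constant may depend on $f$.

In finite dimension, prevalence means full Lebesgue measure. Any tight law can be used for $Z$, after conditioning on a compact set.

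**Local Oscillation.** Let $\mathcal G_j=2^{-j}\mathbb Z^d/\mathbb Z^d$ and
$$\operatorname{osc}(f,x,r)=\min_{P\text{ affine}}\ \max_{B(x,r)}|f-P| .$$
The following standard estimate limits the number of places where $f$ can have a peak. Appendix A.1 gives a proof.

**Lemma 1.** *If $s>d/p$ and $f\in\mathcal B^s_{p,\infty}$, then for $j\ge1$,*
$$\Big\|\big(\operatorname{osc}(f,x,4\cdot2^{-j})\big)_{x\in\mathcal G_j}\Big\|_{\ell^p}\le C\|f\|\,j\,2^{-j(\min\{s,2\}-d/p)} .$$

## 4 REGRET ON ALMOST EVERY FUNCTION

### 4.1 The Prevalent Exponent

Define
$$z=d\cdot\begin{cases}\dfrac1\nu-\dfrac1s, & s\le1,\\[2mm] \max\Big\{\dfrac1\nu-1,\ (2-s)\Big(\dfrac1\nu-\dfrac1s\Big)\Big\}, & 1<s<2,\\[2mm] \Big(\dfrac1\nu-1\Big)_+, & s\ge2.\end{cases}\tag{2}$$

**Theorem 1.** *For all $d\ge1$, $1<p\le\infty$ and $s>d/p$,*
$$\theta^*(\mathcal F^{s,p})=\frac{1+z}{2+z}.$$
*A single policy has regret $T^{1/2+o(1)}$ for almost every function in each of the spaces with $z=0$. These include all Hölder spaces.*

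The minimax exponent is obtained by replacing $z$ with the strictly larger number $d/\nu$. For the Matérn-$\nu$ RKHS, (2) becomes
$$z=d\Big(\frac1\nu-1\Big)_+\quad(d\ge2),\qquad z=\frac{\min\{1,(3/2-\nu)_+\}}{\nu(2\nu+1)}\quad(d=1).$$

| Space | Minimax exponent | Prevalent exponent |
|---|---|---|
| Hölder, smoothness $s$ | $(s+d)/(2s+d)$ | $1/2$ |
| Matérn-$1/2$ RKHS | $(2d+1)/(2d+2)$ | $(d+1)/(d+2)$ |
| Matérn-$3/2$ RKHS | $(2d+3)/(2d+6)$ | $1/2$ |

The Matérn-$1/2$ RKHS is contained in a Hölder space but has a larger prevalent exponent. This is consistent, because it is a negligible subset of that space.

### 4.2 Lower Bound

**Theorem 2.** *For every policy $\pi$ and every $\theta<(1+z)/(2+z)$, the set $\{f\in\mathcal F^{s,p}:R_T(\pi,f)=O(T^\theta)\}$ is not prevalent.*

Nested peaks are a familiar source of lower bounds for a fixed function (Kleinberg, 2004; Kleinberg et al., 2008). Here they must remain hard after adding a function $Z$ that has sharp peaks of its own. When $s>1$, the slope of $Z$ also moves the maximizer, so we must hide a peak near each of its possible positions. Our construction confines these positions to a thin set, which keeps the Sobolev norm finite. A random shift and tilt then keep the maximizer away from the peaks of $Z$. The proof is in Appendix A.

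### 4.3 Tameness Condition

The upper bound needs few grid points to look as good as the grid point nearest the maximizer.

**Definition 3 (Tameness).** Let $f$ be continuous with a unique maximizer $x^*$, and put
$$D_j=\max_{B(x^*,2^{-j})}\Delta_f,\qquad n_j=\#\{x\in\mathcal G_j:\Delta_f(x)\le6D_j\}.$$
We call $f$ *$z$-tame* if there are $C,c,\beta>0$ such that, for all $j\ge1$,
$$D_j\le C2^{-\beta j},\qquad n_j\le C\,(j+|\log D_j|)^c\,D_j^{-z}.$$

For example, $f$ is $0$-tame if $\Delta_f(x)$ is comparable to a power of $|x-x^*|$. The definition also allows the local exponent to vary with the scale.

**Theorem 3.** *There is a random $Z\in\mathcal F^{s,p}$ with a tight law such that, for every $g\in\mathcal F^{s,p}$, the function $g+Z$ is almost surely $z$-tame, with $z$ given by (2).*

The perturbation consists of random bumps at every scale and a random tilt. The bumps alone give $d(1/\nu-1/s)$ in place of $z$ when $s<2$. The sharper values come from the next lemma. It says that a small fixed set of points rarely meets a large near-optimal set.

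**Lemma 2 (Tilt Inequality).** *Let $h$ be continuous on a closed cube $U\subset\mathbb R^d$, and let $X\subset U$ be finite. Let $\varepsilon>0$ and $\eta\in(0,1)$. For $a$ uniform on $[0,1]^d$, let $S_a$ be the set of $\varepsilon$-maximizers of $h(x)+a\cdot x$ on $U$. With probability at least $1-C\eta$,*
$$X\cap S_a=\emptyset\qquad\text{or}\qquad\operatorname{vol}(\operatorname{conv}S_a)\le C\eta^{-d-1}\,\#X\;\varepsilon^d .$$
*The constant $C$ depends only on $d$.*

We apply the lemma with $X$ equal to the set of possible peak locations from Lemma 1. Lemma 2 and Theorem 3 are proved in Appendix B.

## 5 ALGORITHM AND REGRET ANALYSIS

### 5.1 Algorithm Description

The policy $\pi_\theta$ takes a target $\theta\in[1/2,1)$ and runs Algorithm 1 on consecutive blocks of lengths $n=2,4,8,\dots$. A run is cut off when its block ends. Each phase searches the grids from coarse to fine and keeps $H$ points per grid. An estimate $v$ of $f^*$, inherited from the previous phase, lets it abandon poor points quickly.

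> **Algorithm 1: Phased Beam Search**
>
> 1. Set $H=\lceil n^{2\theta-1}e^{\sqrt{\log n}}\rceil$, $J=\lceil\log^2n\rceil$, $\varepsilon=\log n$, $v=0$ and $\hat x=0$.
> 2. While $\varepsilon\ge\sqrt{H/n}$, run a phase:
>    - Set the beam to $\mathcal G_0=\{0\}$.
>    - For $j=1,\dots,J$, score all points of $\mathcal G_j$ within distance $2^{-j}$ of the beam. Replace the beam with the $H$ highest-scoring of them, or with all of them if there are fewer.
>    - Let $\hat x$ be the point with the highest score in this phase, and let $v$ be that score. Halve $\varepsilon$.
> 3. Play $\hat x$ for the rest of the block.
>
> **To score $x$:** play it repeatedly. Let $\bar y_m$ be the mean of the first $m$ new observations, and let $r_m=\sqrt{8\log n/m}$. Return $\bar y_m$ at the first $m$ with $r_m\le\max\{\varepsilon,(v-\bar y_m)/8\}$.

### 5.2 Accuracy of the Scores

A block has at most $n$ scoring calls, each with at most $n$ observations. With probability at least $1-2n^{-2}$, all of them satisfy $|\bar y_m-f(x)|\le r_m$ for every $m$. We work on this event.

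**Lemma 3.** *Suppose $|v-f^*|\le4\varepsilon$, and let $\Delta=\Delta_f(x)$. The score of $x$ is within $\varepsilon+\Delta/7$ of $f(x)$, and computing it costs regret at most $\Delta+C\varepsilon^{-1}\log n$.*

*Proof.* At the stopping time, either $r_m\le\varepsilon$ or $8r_m\le v-\bar y_m\le\Delta+4\varepsilon+r_m$. Both cases give $r_m\le\varepsilon+\Delta/7$.

Since $v-\bar y_m\ge\Delta-4\varepsilon-r_m$, the call has stopped once $r_m\le\max\{\varepsilon,(\Delta-4\varepsilon)/9\}$. This maximum is at least $(\Delta+\varepsilon)/14$. The call therefore uses at most $1+C(\Delta+\varepsilon)^{-2}\log n$ rounds, each costing $\Delta$. ∎

### 5.3 Regret Analysis

**Theorem 4.** *If $f$ is $z$-tame and $(1+z)/(2+z)\le\theta<1$, then*
$$R_T(\pi_\theta,f)\le C_f\,T^\theta e^{\sqrt{\log T}}\quad\text{for all }T .$$

*Proof.* Constants may depend on $f$, so we may take $n$ large. We show by induction that each phase starts with $|v-f^*|\le4\varepsilon$. This holds in the first phase because $|f^*|\le4\log n$.

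Let $x^{(j)}\in\mathcal G_j$ be nearest to $x^*$. The distance from $x^{(j)}$ to $x^{(j-1)}$ is a multiple of $2^{-j}$ and is at most $\frac32 2^{-j}$, so it is at most $2^{-j}$. Thus $x^{(j)}$ is scored whenever $x^{(j-1)}$ is in the beam.

Suppose that $x^{(j)}$ is scored and $D_j>\varepsilon/2$. By Lemma 3, a point $x\in\mathcal G_j$ scoring at least as high satisfies
$$\tfrac67\Delta_f(x)-\varepsilon\le\tfrac87D_j+\varepsilon,$$
and hence $\Delta_f(x)\le6D_j$. The number of such points is at most
$$n_j\le C(\log n)^{2c}(n/H)^{z/2}\le C(\log n)^{2c}\,n^{2\theta-1}\le H .$$
So $x^{(j)}$ stays in the beam.

Because $D_J\le\varepsilon/2$, the phase eventually scores a point with gap at most $\varepsilon/2$. That score is at least $f^*-2\varepsilon$, and no score exceeds $f^*+\varepsilon$. The new $v$ is thus within $2\varepsilon$ of $f^*$, which completes the induction. Lemma 3 also gives $\Delta_f(\hat x)\le4\varepsilon$.

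A phase makes at most $3^dHJ$ calls, each costing $O(\varepsilon^{-1}\log n)$. All phases together therefore cost $O(\sqrt{Hn}\log^3n)$. The last phase has $\varepsilon<2\sqrt{H/n}$, so Step 3 costs $O(\sqrt{Hn})$. The failure event contributes $O(1/n)$. Summing over the blocks proves the theorem. ∎

*Proof of Theorem 1.* Theorems 3 and 4 give the upper bound, and Theorem 2 gives the lower bound. The policy $\pi_{1/2}$ serves every space with $z=0$. ∎

## 6 CONCLUSION

For almost every Hölder function, neither the dimension nor unknown smoothness affects the regret exponent. In rough Sobolev spaces part of the worst-case difficulty persists, and (2) measures it exactly.

The guarantees have constants that depend on $f$. The lower bound shows that hard functions are not negligible, and does not assert that almost every function is hard. We have not treated domains with boundary, where the maximizer can lie on a face and the exponent may change.

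## A PROOF OF THE LOWER BOUND

### A.1 Technical Lemmas

*Proof of Lemma 1.* Take $\|f\|=1$. The Littlewood–Paley decomposition writes $f=\sum_{i\ge0}f_i$, where $f_i$ is a trigonometric polynomial of degree at most $2^{i+1}$ with
$$\|f_i\|_p\le C2^{-is},\qquad\|\nabla^2f_i\|_p\le C2^{i(2-s)} .$$
We use the Plancherel–Pólya inequality: if $u$ has degree at most $2^{m+1}$, the maxima of $|u|$ on the dyadic cubes of side $2^{-m}$ have $\ell^p$ norm at most $C2^{md/p}\|u\|_p$.

For $i>j$, apply it to $f_i$ with $m=i$. The contribution of $f_i$ is at most $C2^{-i\nu}$. For $i\le j$, use Taylor's theorem and apply it to $\nabla^2f_i$ with $m=j$. The contribution is at most $C4^{-j}2^{jd/p}2^{i(2-s)}$. Summing over $i$ gives the claim. ∎

We will use the following observation several times. If $x$ maximizes $F$ on $B(x,r)$, and $P$ is affine with $|F-P|\le\alpha$ there, then
$$\|\nabla P\|_1\le2\alpha/r.\tag{3}$$

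The next lemma records two standard testing arguments.

**Lemma 4.** *Fix a policy $\pi$ and a horizon $T$.*

*(a) If $\Delta_f+\Delta_{f'}\ge\eta$ everywhere, then*
$$R_T(\pi,f)+R_T(\pi,f')\ge\frac{\eta T}4\exp\Big(-\frac12\mathbb E_f\sum_{t\le T}(f-f')^2(x_t)\Big).$$

*(b) Fix a function $F$. Let $h$ be a random function and $S$ a random set such that, always, $\max(F+h)\ge\max F+2\eta$ and $h\le\eta$ outside $S$. Suppose that $\mathbb P(x\in S)\le1/8$ and $\mathbb Eh(x)^2\le1/(16T)$ for every $x$. Then $R_T(\pi,F+h)\ge\eta T/2$ with probability at least $1/2$.*

*Proof.* The exponent in (a) is minus the Kullback–Leibler divergence between the two laws of the history. Apply the Bretagnolle–Huber inequality to the event $\sum_t\Delta_f(x_t)\ge\eta T/2$.

For (b), let $V$ be the fraction of plays in $S$. Averaged over $(h,S)$, the expectation $\mathbb E_FV$ is at most $1/8$, and the divergence from $F$ to $F+h$ is at most $1/32$. By Pinsker's and Jensen's inequalities, the average of $\mathbb E_{F+h}V$ is at most $1/4$. So $\mathbb E_{F+h}V\le1/2$ with probability at least $1/2$. Under $F+h$, each play outside $S$ costs at least $\eta$. ∎

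**Reduction.** Fix $\pi$ and $\theta$, and let $E$ be the set in Theorem 2. A compactly supported law is carried by a ball of some radius $M>0$. By Fubini's theorem, it suffices to construct, for each $M$, a random $g\in\mathcal F^{s,p}$ such that
$$\mathbb P(g+Z\notin E)>0\quad\text{for every fixed }Z\text{ with }\|Z\|\le M.\tag{4}$$

Section A.2 treats $z>0$, which forces $p<\infty$. If $z=0$, then either $s\ge2$ and $\nu\ge1$ (Section A.3), or $p=\infty$ and $s<2$ (Section A.4).

Fix a smooth $\psi$ with $\psi(0)=1$ and $0\le\psi(x)\le(1-|x|^2)_+$. Fix also a smooth map $\xi:\mathbb X\to\mathbb R^d$ with $\xi(x)=x$ on $[-\frac14,\frac14]^d$.

### A.2 Proof of Theorem 2 When $z>0$

**Parameters.** For $\gamma\in(0,\min\{s,2\})\setminus\{1\}$, put $\sigma=(\gamma-1)_+$ and consider
$$\frac{d\,(\gamma-\nu-\sigma d/p)}{\nu\gamma}.$$
Its limits as $\gamma\uparrow s$ (if $s<2$) and as $\gamma\to1$ (if $s>1$) are the expressions in (2). We can therefore fix such a $\gamma$ and a $\chi>0$ with
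$$\nu\chi<\gamma-\nu-\sigma d/p,\qquad\theta<\frac{\gamma+d\chi}{2\gamma+d\chi}.\tag{5}$$

We choose constants $A$, $A'$, $L_1$, $a_0$ and $\delta$, in that order. Define the lattice spacings by $L_{k+1}=q_kL_k$, where $q_k=L_k^{2\chi/(2-\gamma)}$. Define the height, width, curvature and inner radius of a level-$k$ peak by
$$\varepsilon_k=L_k^\gamma,\qquad w_k=AL_k^{1+\chi},\qquad\kappa_k=\frac{\varepsilon_k}{w_k^2}=\frac{L_{k+1}^{\gamma-2}}{A^2},\qquad\ell_k=A'q_k^{-\sigma}L_{k+1}.$$
Here $A,A'\ge1$. We have $\ell_k/w_k=(A'/A)q_k^{\gamma/2-\sigma}$ and $\gamma/2>\sigma$. Taking $L_1\le1/16$ to be a small enough power of two therefore ensures
$$L_{k+1}\le\ell_k\le w_k/4,\qquad w_k\le L_k/16,\qquad\varepsilon_{k+1}\le\varepsilon_k/2,\qquad\kappa_{k+1}\ge2\kappa_k .$$

**Construction.** Take the following independent uniform variables: a shift $\tau\in[-\frac1{16},\frac1{16}]^d$, a tilt $a\in[0,a_0]^d$, and offsets $u_2,u_3,\ldots\in[0,1]^d$. Set $Y_1=\{\tau\}$ and
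$$Y_{k+1}=\bigcup_{y\in Y_k}\big(y+L_{k+1}(u_{k+1}+\mathbb Z^d)\big)\cap B(y,2\ell_k),\qquad g_k(x)=\varepsilon_k\sum_{y\in Y_k}\psi\Big(\frac{x-y}{w_k}\Big).$$
The cubes $B(y,w_k)$ with $y\in Y_k$ are disjoint, and each lies in the cube of its parent. A point of $Y_k$ has at most $(5A'q_k^{-\sigma})^d$ children, so
$$\#Y_k\le N_k:=(5A')^{dk}L_k^{-d\sigma}.$$
Interpolating between $L^p$ and a Sobolev space of integer order gives
$$\|g_k\|\le C\varepsilon_kw_k^{-s}(N_kw_k^d)^{1/p}\le C(5A')^{dk/p}L_k^{\gamma-\sigma d/p-\nu(1+\chi)} .$$
By (5) and the doubly exponential decay of $L_k$, these norms are summable. Put
$$\Lambda=M/\delta,\qquad g=\Lambda\Big(a\cdot\xi+\sum_kg_k\Big).$$

Fix $Z$ with $\|Z\|\le M$, so that $Z_0=Z/\Lambda$ has norm at most $\delta$. Write $F_k=Z_0+a\cdot\xi+g_1+\dots+g_k$. Fix $K\ge1$, and let $x^*$ be a measurably chosen maximizer of $F_K$.

We take $a_0$ and $\delta$ small enough that $|F_0|\le\varepsilon_1/4$. Then $x^*\in B(\tau,w_1)$, and $\xi$ is the identity on $B(x^*,L_1)$. Set $\kappa_0=0$. For $0\le k\le K$ and $r\le L_1$,
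$$\operatorname{osc}(F_k,x^*,r)\le\operatorname{osc}(Z_0,x^*,r)+C_0\kappa_kr^2,\qquad0\le F_K-F_k\le2\varepsilon_{k+1},\tag{6}$$
where $C_0$ depends only on $\psi$ and $d$. Set $A^2=4(1+C_0)$ and define the event
$$\mathcal D(\rho):\quad\operatorname{osc}(Z_0,x^*,r)\le r^\gamma/A^2\ \text{ for all }r\in[\rho,L_1].$$
On $\mathcal D(\rho)$, inequality (6) gives, for $1\le k\le K+1$,
$$\operatorname{osc}(F_{k-1},x^*,r)\le r^\gamma/4\qquad(\rho\le r\le L_k).\tag{7}$$

**Step 1: the maximizer follows the peaks.** We claim that on $\mathcal D(\rho)$,
$$\operatorname{dist}(x^*,Y_k)\le\max\{\rho,\ell_k\}\qquad\text{whenever }k\le K\text{ and }\rho\le L_k.\tag{8}$$

We use induction on $k$, and first show that $x^*\in B(y,w_k)$ for some $y\in Y_k$. This is already known for $k=1$. For $k\ge2$ we have $\rho\le L_k\le\ell_{k-1}$, so by induction $x^*$ is within $\ell_{k-1}$ of a point of $Y_{k-1}$. Consider the cell containing $x^*$ in that point's lattice. All its corners belong to $Y_k$.

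Any affine function is at least as large at some corner $y'$ as at $x^*$. Applying this to the approximant in (7) with $r=L_k$ gives
$$F_k(y')\ge F_{k-1}(x^*)+\varepsilon_k/2.\tag{9}$$
If $x^*$ were outside all the level-$k$ cubes, then $F_K(x^*)=F_{k-1}(x^*)<F_K(y')$, a contradiction.

So $x^*\in B(y,w_k)$ for some $y\in Y_k$. Put $\lambda=|x^*-y|$ and suppose $\lambda>\rho$. Let $P_r$ be a best affine approximant of $F_{k-1}$ on $B(x^*,r)$. By (3), (6) and (7), $\|\nabla P_{L_k}\|_1\le5L_k^{\gamma-1}$. By (7),
$$\|\nabla P_r-\nabla P_{r'}\|_1\le2r^{\gamma-1}\qquad(\rho\le r\le r'\le\min\{2r,L_k\}).$$
Since $\gamma\ne1$, summing a geometric series gives $\|\nabla P_\lambda\|_1\le C_\gamma(L_k^{\gamma-1}+\lambda^{\gamma-1})$.

Now $g_k(y)-g_k(x^*)\ge\kappa_k\lambda^2$ and $F_K(y)\le F_K(x^*)$. Hence
$$\kappa_k\lambda^2\le C_\gamma(L_k^{\gamma-1}\lambda+\lambda^\gamma)+2\varepsilon_{k+1}.$$
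In terms of $\zeta=\lambda/L_{k+1}$, this implies $\zeta^2/A^2\le C_\gamma(q_k^{-\sigma}\zeta+\zeta^\gamma)+2$. As $\gamma<2$, we get $\zeta\le A'q_k^{-\sigma}$ for a constant $A'$ depending only on $A$ and $\gamma$. This fixes $A'$ and proves (8).

**Step 2: the maximizer avoids the peaks of $Z_0$.** We show that $\mathbb P(\mathcal D(L_{K+1}))\ge1/2$ for small $\delta$. Constants in this step do not depend on $K$, $\delta$ or $Z$.

Fix a power of two $\rho\in(L_{K+1},L_1]$, and let $k\le K$ satisfy $L_{k+1}<\rho\le L_k$. Fix a point $x$ of the grid with spacing $\rho/2$, and let
$$\mathcal A_x=\mathcal D(\rho)\cap\{|x^*-x|\le\rho/4\}.$$
By (8), this event requires $\operatorname{dist}(x,Y_k)\le2\max\{\rho,\ell_k\}$. Since $Y_k-\tau$ is independent of $\tau$, that requirement has probability at most $CN_k\max\{\rho,\ell_k\}^d$.

Now condition on $\tau$ and the offsets, which fixes $W=F_K-a\cdot\xi$. On $\mathcal A_x$, for $r\in\{\rho,L_k\}$,
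$$B(x^*,r/4)\subset B(x,r/2)\subset B(x^*,r).$$
So (6) and (7) give
$$\operatorname{osc}(W,x,L_k/2)\le3L_k^\gamma,\qquad\operatorname{osc}(W,x,\rho/2)\le\rho^\gamma+C_0\kappa_k\rho^2+2\varepsilon_{k+1}\le C\kappa_k\rho^2 .$$
The best affine approximants of $W$ on these two cubes do not depend on $a$. By (3), $\mathcal A_x$ therefore confines $a$ to a fixed cube of radius $C\min\{L_k^{\gamma-1},\kappa_k\rho\}$. As $\min\{1,L_k^{\gamma-1}\}=L_k^\sigma$, the conditional probability of $\mathcal A_x$ is at most $C\min\{L_k^\sigma,\kappa_k\rho\}^d$.

If $\gamma>1$, then $\ell_k\kappa_k\le CL_k^\sigma$. If $\gamma<1$, then $\ell_k\le C\rho$. In both cases,
$$\max\{\rho,\ell_k\}\min\{L_k^\sigma,\kappa_k\rho\}\le C\rho L_k^\sigma .$$
Since $k\le C\log\log(1/\rho)$, we conclude that
$$\mathbb P(\mathcal A_x)\le C(5A')^{dk}\rho^d\le C\rho^d\log^C(1/\rho).\tag{10}$$

For small $\delta$, the event $\mathcal D(L_1)$ always holds. If $\mathcal D(L_{K+1})$ fails, there is a $\rho$ as above for which $\mathcal D(\rho)$ holds and $\mathcal D(\rho/2)$ fails. Then $\mathcal A_x$ occurs at a grid point $x$ with
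$$\operatorname{osc}(Z_0,x,2\rho)>(\rho/2)^\gamma/A^2 .$$
By Lemma 1, there are at most $C\delta^p\log^p(1/\rho)\,\rho^{-d+p(\min\{s,2\}-\gamma)}$ such points. By (10), the failure probability is at most
$$C\delta^p\sum_\rho\rho^{\,p(\min\{s,2\}-\gamma)}\log^C(1/\rho)\le C\delta^p .$$
We choose $\delta$ so that this is at most $1/2$.

**Step 3: the next level is hidden.** Condition on $\tau,a,u_2,\dots,u_K$, and suppose $\mathcal D(L_{K+1})$ holds. By (8), $x^*$ is within $\ell_K$ of $Y_K$. So (9) holds with $k=K+1$, for every value of $u_{K+1}$. Apply Lemma 4(b) with
$$F=\Lambda F_K,\qquad h=\Lambda\sum_{k>K}g_k,\qquad S=\bigcup_{y\in Y_{K+1}}B(y,w_{K+1}),\qquad\eta=\frac{\Lambda\varepsilon_{K+1}}4 .$$
The function $h$ lies in $[0,2\Lambda\varepsilon_{K+1}]$ and vanishes outside $S$. A fixed point $x$ can be covered only by children of one parent, and their lattice is shifted uniformly. Hence
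$$\mathbb P(x\in S)\le(2w_{K+1}/L_{K+1})^d\le1/8,\qquad\mathbb Eh(x)^2\le CL_{K+1}^{2\gamma+d\chi}.$$

The lemma thus applies at $T_K=\lfloor cL_{K+1}^{-2\gamma-d\chi}\rfloor$. Together with Step 2, it shows that for every large $K$, with probability at least $1/4$,
$$R_{T_K}(\pi,g+Z)\ge c\,T_K^{(\gamma+d\chi)/(2\gamma+d\chi)} .$$
By the reverse Fatou lemma, with probability at least $1/4$ this happens for infinitely many $K$. In view of (5), this proves (4). ∎

### A.3 Proof of Theorem 2 When $s\ge2$ and $\nu\ge1$

Here $\theta<1/2$, and Sobolev embedding gives $\mathcal F^{s,p}\subset W^{2,d}$. Choose a tall smooth bump $g_0$ such that all maximizers of $f_a=Z+g_0+a\cdot\xi$ lie in $[-\frac18,\frac18]^d$ whenever $\|Z\|\le M$ and $a\in[0,1]^d$. Let $g=g_0+a\cdot\xi+\omega$, where $a$ is uniform on $[0,1]^d$ and $\omega$ is an independent Gaussian constant.

Suppose that (4) fails for some $Z$. Put $\varphi(a)=\max f_a$ and $G_a=\varphi(a)-f_a$. By Fubini's theorem, there is a constant $v$ such that $v-G_a\in E$ for almost every $a$. The function $\varphi$ is convex and Lipschitz on $\mathbb R^d$. For almost every $a\in[0,1]^d$, its gradient is the maximizer $x_a$ of $f_a$.

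For a small cube $B(x,r)$, inequality (3) and the Sobolev–Poincaré inequality give
$$\operatorname{vol}\{a:x_a\in B(x,r)\}\le C\Big(\frac{\operatorname{osc}(Z+g_0,x,2r)}r\Big)^d\le C\int_{B(x,2r)}\|\nabla^2(Z+g_0)\|^d .$$
Summing over a Whitney decomposition of an open set shows that the law of $x_a$ is absolutely continuous.

By Alexandrov's theorem, at almost every $a$ the function $\varphi$ has a second-order expansion, and $\nabla\varphi$ is differentiable with the same Hessian. The set where this derivative vanishes has a null image under $\nabla\varphi$. By absolute continuity, that set is itself null.

Hence there are a constant $C$ and a set $\mathcal P$ of positive measure on which $\nabla^2\varphi(a)\ne0$ and $R_T(\pi,v-G_a)\le CT^\theta$ for all $T$. Fix a density point $a\in\mathcal P$. There are arbitrarily small $b\neq0$ with $a+b\in\mathcal P$ and $b^\top\nabla^2\varphi(a)b\ge c|b|^2$. For such $b$,
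$$G_a+G_{a+b}\ge\varphi(a)+\varphi(a+b)-2\varphi(a+b/2)\ge c|b|^2 .$$

Also, for every $b'\in\mathbb R^d$ and every $x$,
$$f_a(x)+b'\cdot\xi(x)\le\varphi(a+b')\le\varphi(a)+b'\cdot x_a+C|b'|^2 .$$
Optimizing over $b'$ gives $|\xi(x)-x_a|^2\le CG_a(x)$. Since $G_{a+b}-G_a=-b\cdot(\xi-x_a)+O(|b|^2)$, we obtain
$$(G_{a+b}-G_a)^2\le C|b|^2G_a+C|b|^4 .$$
Apply Lemma 4(a) to $v-G_a$ and $v-G_{a+b}$ at $T=\lceil|b|^{-4}\rceil$. The divergence is at most $C(T^{\theta-1/2}+1)$, so the two regrets sum to at least $c\sqrt T$. As $b\to0$, this contradicts the definition of $\mathcal P$. ∎

### A.4 Proof of Theorem 2 When $p=\infty$ and $s<2$

Again $\theta<1/2$.

**The case $s\le1$.** Let $g_\tau=-2M\operatorname{dist}(\cdot,\tau)^s$ with $\tau$ uniform on $\mathbb X$. The gap function of $g_\tau+Z$ is at least $M\operatorname{dist}(\cdot,\tau)^s$. For two centers at distance $r$, the gaps sum to at least $Mr^s$, and the functions differ by at most $2Mr^s$.

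Lemma 4(a) at $T=\lceil r^{-2s}\rceil$ shows that their regrets sum to at least $c\sqrt T$. So, for each $C$, the centers with $R_T\le CT^\theta$ for all $T$ are uniformly separated and finite in number. Only countably many $\tau$ give a function in $E$, which proves (4).

**The case $1<s<2$.** Let $L_k=q^k$, where $1/q$ is a large integer. With independent uniform offsets $u_k$, put
$$g_k(x)=L_k^s\sum_{y\in L_k(u_k+\mathbb Z^d)}\psi\Big(\frac{16(x-y)}{L_k}\Big).$$
The bounds $\|\nabla g_k\|_\infty\le CL_k^{s-1}$ and $\|\nabla^2g_k\|_\infty\le CL_k^{s-2}$ give $\sum_kg_k\in\mathcal F^{s,\infty}$. Set $\Lambda=M/\delta$, $g=\Lambda\sum_kg_k$ and $F_K=Z/\Lambda+g_1+\dots+g_K$. For small $\delta$ and $q$, and every $x$,
$$\operatorname{osc}(F_K,x,L_{K+1})\le C(\delta+q^{2-s})L_{K+1}^s\le L_{K+1}^s/4,\qquad\sum_{k>K+1}g_k\le L_{K+1}^s/4 .$$
The corner argument for (9) gives $\max F_{K+1}\ge\max F_K+L_{K+1}^s/2$.

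Apply Lemma 4(b) with $F=\Lambda F_K$, $h=\Lambda\sum_{k>K}g_k$, $S=\operatorname{supp}g_{K+1}$, $\eta=\Lambda L_{K+1}^s/4$ and $T=\lfloor cL_{K+1}^{-2s}\rfloor$. For each large $K$, the regret is at least $c\sqrt T$ with probability at least $1/2$. The reverse Fatou lemma gives (4). ∎

## B PROOFS ON TAMENESS

### B.1 Proof of Lemma 2

The covering below adapts the Macbeath-region method of Ewald et al. (1970) and Bárány and Larman (1988).

Replace $h$ by its concave envelope. This preserves $\varphi(a)=\max_U(h(x)+a\cdot x)$ and enlarges $S_a$ to a convex set. For $a\in\mathbb R^d$, put
$$G_a(x)=\varphi(a)-h(x)-a\cdot x .$$
This is nonnegative, convex in $x$, and convex in $a$. Let $x_a$ be a zero of $G_a$. Then
$$G_{a+b}(x)=G_a(x)-b\cdot(x-x_a)+G_{a+b}(x_a).\tag{11}$$
Define the norm
$$\|b\|_a=\max\Big\{|b|,\ \varepsilon^{-1}\max_{y,y'\in S_a}b\cdot(y-y')\Big\},$$
and let $\mathcal M_a$ be its unit ball. We need three properties.

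**(i)** By convexity, $\{G_a\le\lambda\varepsilon\}\subset x_a+\lambda(S_a-x_a)$ for $\lambda\ge1$. Hence
$$|b\cdot(x-x_a)|\le\|b\|_a\max\{\varepsilon,G_a(x)\}.$$

**(ii)** Suppose $\|b\|_a\le1/2$. Evaluating (11) at $x_{a+b}$ and using (i) gives $G_{a+b}(x_a)\le\varepsilon/2$. By (11) and (i) again,
$$S_a\subset\{G_{a+b}\le2\varepsilon\},\qquad S_{a+b}\subset\{G_a\le2\varepsilon\}.$$
So, by (i), the norms $\|\cdot\|_a$ and $\|\cdot\|_{a+b}$ are within a factor $2$ of each other.

**(iii)** Suppose $G_{a+b}(x)$ and $G_{a-b}(x)$ are at most $\lambda\varepsilon$ for some $x$. Then, for $y,y'\in S_a$,
$$b\cdot(y-y')\le2\varepsilon+\varphi(a+b)+\varphi(a-b)-2\varphi(a)\le(2\lambda+2)\varepsilon .$$
The first inequality tests $\varphi(a+b)$ at $y$ and $\varphi(a-b)$ at $y'$. The second holds because the second difference of $\varphi$ equals $G_{a+b}(x)+G_{a-b}(x)-2G_a(x)$.

We also use two classical facts. A convex body $\mathcal K$ with centroid $m$ satisfies $-(\mathcal K-m)\subset d(\mathcal K-m)$. The product of the volumes of a symmetric convex body and its polar is at most $C$ (Santaló's inequality).

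**A covering of the tilts.** Choose a maximal set $\mathcal N\subset[0,1]^d$ such that the bodies $a_0+\mathcal M_{a_0}/20$, $a_0\in\mathcal N$, are disjoint. It is finite because all $\mathcal M_a$ contain a common ball. Disjointness gives $\sum_{a_0\in\mathcal N}\operatorname{vol}\mathcal M_{a_0}\le22^d$. Thus the convex bodies
$$\mathcal K(a_0)=\{a:\ \|a-a_0\|_{a_0}\le17d,\ \ G_a(x_{a_0})\le35d\varepsilon\}$$
have total volume at most $C$.

For $x\in X$, let $\mathcal T_x=\{a\in[0,1]^d:x\in S_a\}$, which is convex. We claim that if $\mathcal T_x$ has positive volume, then it lies in a single $\mathcal K(a_0)$.

Let $a_1$ be its centroid. By maximality, $a_1+\mathcal M_{a_1}/20$ meets $a_0+\mathcal M_{a_0}/20$ for some $a_0\in\mathcal N$. By (ii), the norms at $a_0$ and $a_1$ are within a factor $4$. Hence $\|a_0-a_1\|_{a_1}\le1/4$, and (ii) gives $G_{a_0}(x)\le2\varepsilon$.

For $a\in\mathcal T_x$, both points $a_1\pm(a-a_1)/d$ lie in $\mathcal T_x$. So (iii) gives $\|a-a_1\|_{a_1}\le4d$, and therefore $\|a-a_0\|_{a_0}\le17d$. By (11) and (i),
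$$G_a(x_{a_0})\le G_a(x)+(a-a_0)\cdot(x-x_{a_0})\le\varepsilon+34d\varepsilon .$$
This proves the claim.

**The exceptional tilts.** Call the contraction of $\mathcal K(a_0)$ about its centroid by the factor $1-\eta$ its core. Discard every tilt that lies in some $\mathcal K(a_0)$ but outside its core. Discard also each $\mathcal T_x$ of volume at most $\eta/\#X$. The discarded volume is at most $C\eta$.

Take a remaining tilt $a$ with $X\cap S_a\ne\emptyset$. It lies in the core of some $\mathcal K=\mathcal K(a_0)$ with $\operatorname{vol}\mathcal K>\eta/\#X$. Let $m$ be the centroid of $\mathcal K$. For every $b\in(\eta/d)(\mathcal K-m)$, both $a+b$ and $a-b$ lie in $\mathcal K$. By (iii) with $x=x_{a_0}$,
$$(\eta/d)(\mathcal K-m)\subset C\varepsilon\,(S_a-S_a)^\circ .$$
Santaló's inequality now gives $\eta^d\operatorname{vol}(\mathcal K)\operatorname{vol}(S_a)\le C\varepsilon^d$, which proves the lemma. ∎

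### B.2 Proof of Theorem 3

**The perturbation.** Cover $\mathbb X$ by the interiors of finitely many closed cubes of side $1/2$, called charts. Choose a smooth injective map $\Xi:\mathbb X\to\mathbb R^N$ such that, on each chart, some $d$ components of $\Xi$ are the local coordinates.

For each closed dyadic cube $Q$ of side $2^{-m}$ with $m\ge2$, let $\psi_Q$ be a rescaled copy of a fixed smooth bump. We require that it equals $1$ on $Q$ and is supported in the interior of the tripled cube $3Q$. Set
$$Z=a\cdot\Xi+\sum_{m\ge2}c_m\sum_{Q:\ \text{side }2^{-m}}V_Q\psi_Q,\qquad c_m=m^{-3}2^{-ms}.$$
Here $a$ is uniform on $[0,1]^N$, the $V_Q$ are standard exponential, and all are independent.

The $m$th term has $\mathcal B^s_{\infty,1}$ norm at most $Cm^{-3}\max_QV_Q$, whose mean is $O(m^{-2})$. So the series converges almost surely in a separable closed subspace of $\mathcal F^{s,p}$, and its law is tight.

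Fix $g$ and let $f=g+Z$. The map $a\mapsto\max f$ is convex, hence differentiable almost everywhere. Each maximizer $x$ supplies the subgradient $\Xi(x)$, so the maximizer $x^*$ is almost surely unique. The bound $D_j\le C2^{-\beta j}$ follows from (1).

It remains to bound $n_j$, and it suffices to do so for large $j$. Write $w=2^{-j}$, and let $\varepsilon=2^{-i}$ satisfy $\varepsilon/2<D_j\le\varepsilon$. Below, $\lesssim$ hides random constants and fixed powers of $i+j$.

**Step 1: the bound from the bumps.** We use the stability of exponential perturbations, as in Kalai and Vempala (2005). Split the cubes of side $2^{-m}$ into $2^d$ classes by the parities of their indices. Fix a class, and condition on all variables except the $V_Q$ of that class.

The values $M_Q=\max_Qf$ in the class are then independent, and each is a constant plus $c_mV_Q$. Therefore
$$\mathbb P\Big(M_Q\ge\max_{Q'\ne Q}M_{Q'}-c_m\Big)\le e\,\mathbb P\Big(M_Q>\max_{Q'\ne Q}M_{Q'}\Big),$$
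where $Q'$ ranges over the class. The events on the right are disjoint. So the expected number of cubes of side $2^{-m}$ meeting $\{\Delta_f\le c_m\}$ is at most $2^de$. By Markov's inequality and the Borel–Cantelli lemma, this number is almost surely at most $m^2$ for all large $m$.

Take the largest $m$ with $c_m\ge6\varepsilon$. Then $m\le Ci$ and $2^{-m}\lesssim\varepsilon^{1/s}$, so
$$n_j\lesssim1+(\varepsilon^{1/s}/w)^d.\tag{12}$$

**Step 2: the bound from the tilt.** For each chart $U$ and each pair $i,j\ge1$, put
$$X_{i,j}=\{x\in\mathcal G_j:\ B(x,4\cdot2^{-j})\subset U,\ \ \operatorname{osc}(f,x,4\cdot2^{-j})\ge2^{-i}/8\}.$$
This set does not depend on the $d$ components of $a$ that multiply the local coordinates of $U$. Condition on all other variables, and apply Lemma 2 with accuracy $6\cdot2^{-i}$ and $\eta=(i+j)^{-3}$. These values of $\eta$ are summable. Almost surely, the conclusion of the lemma therefore holds in every chart for all but finitely many pairs $(i,j)$.

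Choose a chart with $x^*$ in its interior, and return to the pair $(i,j)$ fixed above. For large $j$, the chart contains $B(x^*,5w)$ and $S=\{\Delta_f\le6\varepsilon\}$. Since $D_j>\varepsilon/2$ and $x^*$ is a maximizer, some $y$ with $|y|\le w$ satisfies
$$2f(x^*)-f(x^*+y)-f(x^*-y)>\varepsilon/2 .$$
Hence $\operatorname{osc}(f,x^*,w)>\varepsilon/8$. The grid point nearest $x^*$ thus lies in $X_{i,j}\cap S$, and Lemma 2 gives $\operatorname{vol}(\operatorname{conv}S)\lesssim\#X_{i,j}\,\varepsilon^d$.

Because $S$ contains $B(x^*,w)$, the cubes of side $w$ centered at points of $S\cap\mathcal G_j$ lie in a translate of $\frac32\operatorname{conv}S$. Their interiors are disjoint, so
$$n_j\lesssim\#X_{i,j}\,(\varepsilon/w)^d\le(\varepsilon/w^2)^d.\tag{13}$$

**Step 3: combining the bounds.** Put $\bar s=\min\{s,2\}$ and $\bar\nu=\min\{\nu,2\}$, and define $\bar p$ by $d/\bar p=\bar s-\bar\nu$. By (1), $f\in\mathcal B^{\bar s}_{\bar p,\infty}$. Since $X_{i,j}$ is nonempty, Lemma 1 gives
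$$\varepsilon\lesssim w^{\bar\nu},\qquad\text{and}\qquad\#X_{i,j}\lesssim(w^{\bar\nu}/\varepsilon)^{\bar p}\quad\text{if }\bar p<\infty.\tag{14}$$

If $\varepsilon\lesssim w^{\bar s}$, then $n_j\lesssim1$, by (12) when $s<2$ and by (13) when $s\ge2$. This settles the case $\bar p=\infty$.

Otherwise $\bar\nu=\nu$, and we may assume $w\le\varepsilon^{1/\bar s}$. By (14), replacing $w$ with $\max\{w,\varepsilon^{1/\nu}\}$ changes only the hidden factors. So we may write $w=\varepsilon^u$ with $u\in[1/\bar s,1/\nu]$. Then (12) to (14) give $n_j\lesssim\varepsilon^{-\min\{E_1(u),E_2(u)\}}$, where
$$E_1(u)=d(u-1/s),\qquad E_2(u)=\bar p(1-\nu u)+d(u-1).$$
The function $E_2$ is affine, and $E_2(1/\nu)=d(1/\nu-1)$.

- If $s\le1$, then $E_1(u)\le d(1/\nu-1/s)=z$.
- If $1<s<2$, the two lines cross at $u_0=\frac1s+(2-s)(\frac1\nu-\frac1s)$, with common value $d(2-s)(\frac1\nu-\frac1s)$. For $u\le u_0$, we have $E_1(u)\le E_1(u_0)\le z$. For $u\ge u_0$, we have $E_2(u)\le\max\{E_2(u_0),E_2(1/\nu)\}=z$.
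- If $s\ge2$, then $E_2(1/2)=0$, so $E_2(u)\le\max\{0,d(1/\nu-1)\}=z$.

In every case $n_j\lesssim\varepsilon^{-z}$, so $f$ is $z$-tame. ∎
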